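# One Round Buys a Factor $K^{1/d}$: Minimax Risk of Distributed Classification at Every Degree of Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how data heterogeneity affects the best achievable population risk in distributed classification. Each of $K$ clients holds $n$ examples, labeled by an unknown member of a class of VC dimension $d\ge2$. Heterogeneity is measured by the overlap $\alpha\in[0,1]$: every client's distribution dominates $\alpha$ times the average distribution. For messages of polylogarithmic length, and up to polylogarithmic factors, the minimax risk is $1/(K+\alpha nK^{1/d})$ after one round and $1/(K+\alpha nK)$ after any fixed number $R\ge2$ of rounds. Thus $K$ identically distributed clients with large datasets gain a factor $K^{1/d}$ over a single client in one round, and the full factor $K$ in two. With messages of length $B$, the number of rounds needed to match centralized learning is of order $1+\log\min\{n,1/\alpha\}/\log B$. The lower bounds cover all local algorithms and all aggregation rules. For margin-based classification we show that, in the worst case, no one-round method with short messages improves on one client's support vector machine by more than a polylogarithmic factor.

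## I. Introduction

The statistical purpose of federated learning is to let $K$ clients with $n$ examples each predict as well as one learner with $nK$ examples. Two things stand in the way. The clients can send only short summaries of their data, and their distributions differ.

Kavian, Chor, Sefidgaran and Zaidi [1] studied the second obstacle for one-round model averaging, with distributed support vector machines (D-SVM) as the main example. Their upper bounds on the gap between population and empirical risk decrease as the clients become more dissimilar. They caution that this says nothing definite about the population risk, because the empirical risk may increase. Their comparison also concerns upper bounds for one aggregation rule, and their study of several rounds is experimental.

This leaves the following question open:

> *What is the smallest population risk that any protocol can guarantee, as a function of the heterogeneity, the number of clients and the number of rounds?*

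We answer it for binary classification without label noise.

### A. Main contributions

- **One round.** With short messages, the minimax risk is $1/(K+\alpha nK^{1/d})$ up to logarithmic factors (Theorems 1 and 2). The VC dimension appears in the exponent of $K$. The upper bound uses a new aggregation rule, for which each client sends $d$ models and a few examples.
- **Several rounds.** A second round replaces $K^{1/d}$ by $K$. Each further round gains at most a power of the message length (Theorems 3 and 4). This determines the order of the number of rounds needed for centralized accuracy, at every $\alpha$.
- **The sign of the effect.** Heterogeneity increases the minimax risk. Nevertheless, there are test distributions for which a heterogeneous split beats every one-round protocol run on the homogeneous split (Proposition 1). This is a population-risk counterpart of the effect reported in [1].
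- **D-SVM.** At margin $\theta\le1/\mathrm{polylog}(nK)$, the one-round minimax risk with short messages is $1/(\theta^2n)$ up to logarithmic factors, even for homogeneous clients (Theorem 5). The centralized rate is $1/(\theta^2nK)$.

### B. Relation to prior art

Generalization gaps of distributed algorithms are bounded in [1]–[4]. These works do not determine the optimal population risk.

Our model is essentially that of distributed PAC learning. Balcan et al. [5] reach error $\epsilon$ by collecting $\tilde O(d/\epsilon)$ examples in one round, or by boosting for $O(\log(1/\epsilon))$ rounds. Daumé et al. [6] note that identically distributed clients can use their local models, and prove one-way lower bounds for adversarially split data. For homogeneous clients, these one-round methods give the better of $\tilde O(d/n)$ and $\tilde O(d/(KB))$. To our knowledge, it was not known whether one round can improve on both for general VC classes, nor whether it can attain $d/(nK)$.

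Kane et al. [7] show that two parties learning half-planes in $R$ rounds need about $\epsilon^{-1/R}$ examples. For the worst class of bounded VC dimension, Theorems 3 and 4 identify the exponent as $1/\lceil R/2\rceil$. Haghtalab et al. [8] study a different tradeoff, between samples and rounds of data collection.

For smooth strongly convex problems, averaging can attain the centralized rate [9], although it can also fail to improve on one machine [10]. Salehkaleybar et al. [11] find one-round rates involving $(KB)^{-1/D}$ for smooth losses in dimension $D$. That factor comes from describing a function of $D$ variables with $KB$ bits. Our factor $K^{-1/d}$ comes from rare examples meeting at one client, and it does not change with $B$.

The proofs use several classical ideas:

- double sampling [12];
- majority-of-three and boosting by majority [13], [14];
- prediction by closure [15];
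- case analysis on the labelings of a random tuple, as in [16];
- polynomial secret sharing [17];
- pointer jumping [18].

The multi-round results adapt these tools. The main novelty lies in the one-round results.

### C. Notation

We write $[K]=\{1,\dots,K\}$ and $N=nK$, and assume $K,d\ge2$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. Entropy, mutual information and total variation distance are $H$, $I$ and $\mathrm{TV}$. The point mass at $x$ is $\boldsymbol\delta_x$.

## II. System model and preliminaries

Let $\mathcal X$ be a finite set and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$. No upper bound below depends on $|\mathcal X|$.

An *instance* consists of a target $h^*\in\mathcal H$ and distributions $\mu_1,\dots,\mu_K$ on $\mathcal X$. Client $k$ draws $n$ independent points from $\mu_k$, labeled by $h^*$. As in [1], test points come from $\bar\mu=\frac1K\sum_k\mu_k$. The risk of a classifier $f$ is $\bar\mu(\Delta(f))$, where
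$$\Delta(f)=\{x:f(x)\ne h^*(x)\}.$$

**Definition 1 (Overlap).** An instance has overlap $\alpha$ if $\mu_k(x)\ge\alpha\bar\mu(x)$ for all $k$ and $x$.

Overlap $1$ means homogeneous data, and overlap $0$ is no restriction. Suppose two clients mix two populations in proportions $(\beta,1-\beta)$ and $(1-\beta,\beta)$ with $\beta\le1/2$, as in Experiments 2 and 3 of [1]. They then have overlap $2\beta$.

**Definition 2 (Protocol).** A *word* is a labeled example or a model from $\mathcal H$. In each of $R$ rounds, all clients simultaneously upload at most $B$ words each. Between rounds, the server relays the uploads to all clients. At the end, the server outputs an arbitrary classifier $\hat f$. Shared and private randomness are allowed.

The minimax risk is
$$\varepsilon_R=\sup_{\mathcal H:\ \mathrm{VC}(\mathcal H)\le d}\ \inf_{\text{protocols}}\ \sup_{\text{instances with overlap }\alpha}\mathbb E\,\bar\mu(\Delta(\hat f)).$$
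Our lower bounds are proved for arbitrary bit strings as messages, using classes whose words have short encodings.

For a set $A$ of correctly labeled examples, $\mathrm{ERM}(A)$ is a hypothesis consistent with $A$, chosen by a fixed rule. The *closure* $\mathrm{cl}(A)$ is the set of points on which all hypotheses consistent with $A$ agree. Throughout, $\ell=\lceil C_0d\log N\rceil$ for a sufficiently large absolute constant $C_0$.

**Lemma 1.** *Fix $E_1,\dots,E_K\subseteq\mathcal X$. Let each client draw $m\le n$ fresh examples, and let $A_k$ consist of those of client $k$ that lie in $E_k$. With probability at least $1-N^{-4}$:*

*(a) for each $k$, every $h\in\mathcal H$ consistent with $A_k$ has $\mu_k(E_k\cap\Delta(h))\le\ell/m$;*

*(b) every $h\in\mathcal H$ consistent with $\bigcup_kA_k$ has $\frac1K\sum_k\mu_k(E_k\cap\Delta(h))\le\ell/(Km)$;*

*(c) $|A_k|\le2m\mu_k(E_k)+\ell$ for each $k$.*

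The standard proof is in Appendix A. Two elementary bounds are
$$\frac1{8N}\le\varepsilon_R\le\frac{2\ell}{K\min\{B,n\}}.\tag{1}$$
For the upper bound, upload raw examples and apply Lemma 1(b). For the lower bound, give one point mass $1/(2N)$ and a random label. It is unseen with probability at least $1/2$.

## III. Minimax risk of one round

### A. Upper bound

Put $m=\lfloor n/3\rfloor$, $s=\lfloor m/\ell\rfloor$ and $\kappa=4K^{1/d}\log N$. Apart from two degenerate cases handled in the proof, we use the following protocol. It does not depend on $\alpha$.

*Client $k$* splits its data into three batches of size $m$ and proceeds as follows.

1. It computes $h_{k,0}=\mathrm{ERM}(S_k)$ from its first batch $S_k$.
2. It takes $d-1$ disjoint blocks of length $s$ from its second batch. Let $a_j$ be the first example of block $j$ that $h_{k,0}$ misclassifies, if there is one. For $1\le j\le d-1$ it computes $h_{k,j}=\mathrm{ERM}(S_k\cup\{a_1,\dots,a_j\})$, omitting undefined examples.
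3. It uploads its $d$ models, together with every example of its third batch that at least one of them misclassifies.

*The server* collects the uploaded examples into $A$ and computes $f=\mathrm{ERM}(A)$. It predicts $f(x)$ if $x\in\mathrm{cl}(A)$, or if at least $\kappa$ clients have a model that agrees with $f$ at $x$. Otherwise it predicts $1-f(x)$.

**Theorem 1.** *If $B\ge4d\ell$ and $\alpha>0$, then*
$$\varepsilon_1\le\frac{C\,d\log^2N}{\alpha\,nK^{1/d}}.$$

The proof is in Appendix B. To see where the exponent comes from, take $\alpha=1$ and consider a region of mass $\epsilon\ll1/n$ on which almost all initial models err. About $K(n\epsilon)^{d-1}$ clients hold $d-1$ examples from this region. Suppose that refitting to these examples does not correct the rest of the region. Then the refitted models realize every labeling of $d+1$ random points of the region that has at least two errors. The VC bound forces a labeling with exactly one error to be missing, so the server can learn the region by closure.

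If refitting does help, those clients endorse the correction, and their third batches test it to accuracy $1/(nK(n\epsilon)^{d-1})$. Setting this equal to $\epsilon$ gives $n\epsilon=K^{-1/d}$.

### B. Lower bound

**Theorem 2.** *There is a class of VC dimension at most $d$, whose words have $O(d\log N)$ bits, such that every one-round protocol with $b\ge1$ bits per client has expected risk at least*
$$c\min\Big\{\frac d{nK^{1/d}},\ \frac1{Kb}\Big\}\tag{2}$$
*on some homogeneous instance, and at least*
$$c\min\Big\{\frac1{\alpha nK^{1/d}},\ \frac1{Kb(1+\alpha b)}\Big\}\tag{3}$$
*on some instance with overlap $\alpha$.*

The proof is in Appendices C and D. Rare positive examples lie on a secret curve, and so does one cluster of negative examples among many. The server can recover the curve, but it also needs a description of that cluster. A client cannot tell which cluster matters unless it holds $d$ points of the curve.

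Consider homogeneous clients with enough bits to run the protocol of Theorem 1, and with $Kb\le nK^{1/d}/d$. Theorems 1 and 2 then match up to $O(\log^2N)$, including the dependence on $d$.

## IV. Minimax risk of several rounds

### A. Upper bounds

**Theorem 3.** *Suppose $q=\lfloor B/(11R^2\ell)\rfloor\ge1$. For every $\alpha$,*
$$\varepsilon_R\le\frac{CR}K\Big(q^{-\lceil R/2\rceil}+\frac{R\ell}n\Big).\tag{4}$$
*If $\alpha>0$ and $R=4j+2$ for an integer $j\ge0$, then also*
$$\varepsilon_R\le\frac{CR^2\ell}K\Big(\frac{q^{-j}}{\alpha n}+\frac1n\Big).\tag{5}$$

In particular, $\varepsilon_2=O(d\log N/(\alpha nK))$ with $O(d\log N)$ words per message. The proof is in Appendix E.

### B. Lower bound

**Theorem 4.** *For all $R,B\ge1$ and $\alpha\in[0,1]$,*
$$\varepsilon_R\ge\frac c{K(1+\alpha n)}\,(CR^4B\log N)^{-\lceil R/2\rceil}.$$

The proof, in Appendix F, uses a class of VC dimension at most two.

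## V. Effect of data heterogeneity on the population risk

### A. Comparison

Combining (1) with Theorems 1–4 gives the rates announced in the abstract.

**Corollary 1.** *Fix $d$ and $R$, and let $11dR^2\ell\le B\le\mathrm{polylog}(N)$. Uniformly in $n$, $K$ and $\alpha$, up to polylogarithmic factors,*
$$\varepsilon_1\asymp\frac1{K+\alpha nK^{1/d}},\qquad\varepsilon_R\asymp\frac1{K+\alpha nK}\quad(R\ge2).$$

At the two extremes of heterogeneity, the bounds match for all message lengths $11dR^2\ell\le B\le n$. For fixed $d$ and $R$, up to polylogarithmic factors, the rates are as follows.

| Setting | One round | $R\ge2$ rounds |
|---|---|---|
| Homogeneous, $\alpha=1$ | $\dfrac1{KB+nK^{1/d}}$ | $\dfrac1{nK}$ |
| Unrestricted, $\alpha=0$ | $\dfrac1{KB}$ | $\dfrac1{KB^{\lceil R/2\rceil}}+\dfrac1{nK}$ |

The next corollary converts the degree of heterogeneity into a number of rounds.

**Corollary 2.** *Let $n_*=\min\{n,1/\alpha\}$ and $B\ge(Cd\log N)^6$. Risk $O(d\log^3N/N)$ is attainable in $O(1+\log n_*/\log B)$ rounds. Conversely, if $\varepsilon_R\le M/N$ with $M\ge1$, then $R\ge\log(cn_*/M)/\log B-1$.*

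### B. When heterogeneity helps

The comparison in [1] keeps $\bar\mu$ fixed and changes how it is divided among the clients. In that comparison, heterogeneity can strictly reduce the achievable population risk.

**Proposition 1.** *Suppose $K\ge C\log^2N$ and $dKb\le n$. There is a family of instances, for a class of VC dimension at most $d$, on which client 1's local ERM has expected risk at most $N^{-2}$. If every $\mu_k$ is replaced by $\bar\mu$, then every one-round protocol with $b$ bits per client has expected risk at least $cd/(nK^{1/d})$ on some member of the family.*

Corollary 2 and Proposition 1 are proved in Appendix G. The heterogeneous split helps because it places rare, related examples at the same client.

## VI. Consequences for D-SVM

### A. Lower bound under a margin condition

A labeled distribution on the Euclidean unit ball has *margin $\theta$* if some unit vector $w$ satisfies $(2y-1)\langle w,x\rangle\ge\theta$ almost surely. By the classical leave-one-out bound [19], hard-margin SVM trained on $m$ examples has expected risk $O(1/(\theta^2m))$.

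**Theorem 5.** *Let $\theta\le c/\log^3N$. There is a dimension $D=O(\theta^{-2}\log N)$ such that every one-round protocol with $b\ge1$ bits per client has expected risk at least*
$$c\min\Big\{\frac1{\theta^2n\log^6N},\ \frac1{Kb}\Big\}$$
*on some homogeneous instance in $\mathbb R^D$ with margin $\theta$.*

The proof is in Appendix H. When $Kb\le\theta^2n$, using one client's SVM and ignoring the others is therefore minimax optimal up to logarithmic factors. The theorem covers averaging of finite-precision weights, voting, and merging of support vectors within the bit budget. In particular, the smaller generalization gaps established for D-SVM in [1], [2] cannot yield a polynomial-in-$K$ improvement of the worst-case population risk in this regime.

### B. Discussion

The results separate two costs. Restricting communication to one round reduces the gain from $K$ clients to $K^{1/d}$, even without heterogeneity. For short messages and a fixed number of rounds, heterogeneity reduces the useful local sample size from $n$ to $\alpha n$.

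The rates are worst-case over classes and instances. They assume noiseless labels, an unrestricted output classifier and, for $R\ge2$, an unrestricted downlink. For polynomially long messages and intermediate $\alpha$, our bounds do not determine the exact power of $B$. The corresponding rates under label noise are not addressed here.

## References

[1] M. Kavian, R. Chor, M. Sefidgaran, and A. Zaidi, "Heterogeneity matters even more in distributed learning: Study from generalization perspective," arXiv:2503.01598, 2025.

[2] M. Sefidgaran, R. Chor, and A. Zaidi, "Rate-distortion theoretic bounds on generalization error for distributed learning," *NeurIPS*, 2022.

[3] M. Sefidgaran, R. Chor, A. Zaidi, and Y. Wan, "Lessons from generalization error analysis of federated learning: You may communicate less often!" *ICML*, 2024.

[4] D. Filatrella, R. Thobaben, and M. Skoglund, "A hierarchical sampling framework for bounding the generalization error of federated learning," arXiv:2605.03499, 2026.

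[5] M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour, "Distributed learning, communication complexity and privacy," *COLT*, 2012.

[6] H. Daumé III, J. M. Phillips, A. Saha, and S. Venkatasubramanian, "Protocols for learning classifiers on distributed data," *AISTATS*, 2012.

[7] D. M. Kane, R. Livni, S. Moran, and A. Yehudayoff, "On communication complexity of classification problems," *COLT*, 2019.

[8] N. Haghtalab, O. Montasser, and M. Qiao, "Sample-adaptivity tradeoff in on-demand sampling," arXiv:2511.15507, 2025.

[9] Y. Zhang, J. C. Duchi, and M. J. Wainwright, "Communication-efficient algorithms for statistical optimization," *JMLR*, 2013.

[10] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," *ICML*, 2014.

[11] S. Salehkaleybar, A. Sharifnassab, and S. J. Golestani, "One-shot federated learning: Theoretical limits and algorithms to achieve them," *JMLR*, 2021.

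[12] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete & Computational Geometry*, 1987.

[13] R. E. Schapire, "The strength of weak learnability," *Machine Learning*, 1990.

[14] Y. Freund, "Boosting a weak learning algorithm by majority," *Information and Computation*, 1995.

[15] B. K. Natarajan, "On learning Boolean functions," *STOC*, 1987.

[16] S. Hanneke, "Activized learning: Transforming passive to active with improved label complexity," *JMLR*, 2012.

[17] A. Shamir, "How to share a secret," *Communications of the ACM*, 1979.

[18] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, 1993.

[19] V. N. Vapnik, *Statistical Learning Theory*. Wiley, 1998.

# Appendices

The proofs follow the order of the statements. Appendix C contains a lemma shared by Theorems 2 and 5.

In the upper bounds, we analyze each protocol without its message cap and show that the cap is exceeded with probability $O(1/N)$. Truncation therefore adds $O(1/N)$ to the risk. In the lower bounds, we average over random instances, so we may fix the protocol's coins and treat it as deterministic.

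## Appendix A. Proof of Lemma 1

Call a point of client $k$ a *hit* for $h$ if it lies in $E_k\cap\Delta(h)$. If (b) fails, some $h$ has no hits although its expected number of hits exceeds $\ell$. Draw an independent ghost copy of every example. By Chernoff's bound, this $h$ has at least $\ell/2$ ghost hits with probability at least $1/2$.

Now swap each example with its ghost independently with probability $1/2$. This preserves the joint law. By Sauer's lemma, $\mathcal H$ induces at most $(2N+1)^d$ labelings of all the points. For each labeling, the probability of having at least $\ell/2$ hits, all among the ghosts, is at most $2^{-\ell/2}$. Hence (b) fails with probability at most $2(2N+1)^d2^{-\ell/2}$.

The same argument for one client gives (a). By Chernoff's bound, (c) fails for a given client with probability at most $e^{-\ell}$. A union bound completes the proof. ∎

## Appendix B. Proof of Theorem 1

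Let $\lambda=\alpha\bar\mu$, so that $\lambda\le\mu_k$ for every $k$. We show that $\mathbb E\lambda(\Delta(\hat f))\le Cd\log^2N/(nK^{1/d})$. Set
$$y=\big(8(d+1)2^d\kappa/K\big)^{1/(d-1)}\le CK^{-1/d}\log N.$$

If $n<3\ell$, the clients upload all their data and (1) suffices. If $y>1$, the server outputs client 1's ERM, whose expected $\lambda$-error is $O(\ell/n)=O(y\ell/n)$. We may therefore assume $m\ge\ell$ and $y\le1$. Then $\kappa\le K/2$, and $\epsilon:=2y/s$ satisfies $2y\ell/m\le\epsilon\le4y\ell/m$.

Let $\mathcal G_k$ be the event that every hypothesis consistent with $S_k$ has $\mu_k$-error at most $\ell/m\le1/s$. By Lemma 1(a), it has probability at least $1-N^{-4}$. On this event, $E_k=\bigcup_j\Delta(h_{k,j})$ has $\mu_k$-mass at most $d\ell/m$. By Lemma 1(c), all messages have at most $d+(2d+1)\ell\le B$ words, except with probability $O(1/N)$.

Let $\sigma(x)$ be the expected number of clients having at least one model that is correct at $x$. Define the deterministic set
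$$W=\{x:\sigma(x)<2\kappa\}.$$

**Lemma 2.** *Let $Q$ be a probability distribution on $W$ with $\epsilon Q\le\lambda$. If $x_0,\dots,x_d$ are independent draws from $Q$, labeled by $h^*$, then*
$$\mathbb P\big(x_0\in\mathrm{cl}(\{x_1,\dots,x_d\})\big)\ge\frac1{2(d+1)}.$$

*Proof.* Independently of the points, draw a uniform client $k$ and its first batch $S_k$. For $T\subseteq\{0,\dots,d\}$, let $h_T=\mathrm{ERM}(S_k\cup\{x_r:r\in T\})$. For $|T|\le d-1$ and $i\notin T$, let $\mathcal F_{T,i}$ be the event that

- $\mathcal G_k$ holds,
- $h_\emptyset$ is wrong at every $x_r$ with $r\in T$, and
- $h_T$ is correct at $x_i$.

Fix $k$ and $S_k$ satisfying $\mathcal G_k$. For $z\in\Delta(h_\emptyset)$, the example selected from block $j$ satisfies
$$\mathbb P(a_j=z)\ge\mu_k(z)\sum_{r=0}^{s-1}(1-1/s)^r\ge\frac s2\,\mu_k(z)\ge yQ(z).$$
The blocks are independent. Comparing $(a_1,\dots,a_{|T|})$ with $(x_r)_{r\in T}$ therefore gives
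$$y^{|T|}\,\mathbb P(\mathcal F_{T,i})\le\mathbb P\big(h_{k,|T|}\text{ is correct at }x_i\big)\le\frac{\mathbb E\sigma(x_i)}K\le\frac{2\kappa}K.$$
There are at most $(d+1)2^d$ pairs $(T,i)$. By the choice of $y$, the union of these events has probability at most $1/4$.

With probability at least $1/2$, the event $\mathcal G_k$ holds and no $\mathcal F_{T,i}$ occurs. The events with $T=\emptyset$ then show that $h_\emptyset$ is wrong at all $d+1$ points. The remaining events show that each $h_T$ with $|T|\le d-1$ is correct exactly at the points indexed by $T$. The target is correct at all the points.

The class cannot realize all $2^{d+1}$ patterns of correct and wrong labels. Hence some pattern with exactly one wrong label is missing. This means that some $x_i$ lies in the closure of the other $d$ points. The claim follows by symmetry. ∎

**Closure covers most of $W$.** Condition on the first two batches of all clients. Define
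$$\varphi(x)=\frac1K|\{k:x\in E_k\}|,\qquad\nu(x)=\varphi(x)\lambda(x).$$

For the analysis, perform $\lfloor Km/2\rfloor$ trials. Each trial picks a uniform client $k$ and reads its next third-batch example $x$. If $x\in E_k$, the trial keeps it with probability $\lambda(x)/\mu_k(x)$.

Extend the batches by fictitious examples if necessary. None of these is read, except with probability $Ke^{-m/6}\le1/N$. Outside that event, all kept examples belong to $A$. The trials are independent, and each keeps $x$ with probability $\nu(x)$.

Divide the trials into phases of length $\lceil4d/\epsilon\rceil$. At the start of a phase, let $U$ be the part of $W$ outside the closure of the examples kept so far. Suppose $\nu(U)\ge\epsilon$. With probability at least $1/2$, the phase keeps at least $d$ points of $U$. The first $d$ of them are independent draws from $Q=\nu(\cdot\cap U)/\nu(U)$, and $\epsilon Q\le\lambda$. By Lemma 2, the phase multiplies $\nu(U)$ by at most $1-\frac1{4(d+1)}$ in expectation.

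Since $Ky\ge Ky^{d-1}=8(d+1)2^d\kappa$, the number of phases is at least
$$\Big\lfloor\frac{Km\epsilon}{18d}\Big\rfloor\ge\Big\lfloor\frac{Ky\ell}{9d}\Big\rfloor\ge4(d+1)\log N.$$
Applying the contraction to $\nu(U)\mathbf 1\{\nu(U)\ge\epsilon\}$ yields
$$\mathbb E\,\nu(W\setminus\mathrm{cl}(A))\le\epsilon+2/N.\tag{6}$$

**The server's errors.** The prediction is correct on $\mathrm{cl}(A)$. Any error at another point $x$ is of one of three kinds.

1. *The hypothesis $f$ is wrong, and at least $\kappa$ clients have a wrong model.* Then $\varphi(x)\ge\kappa/K$. By Lemma 1(b), with probability at least $1-N^{-4}$ these points have $\lambda$-mass at most $(K/\kappa)\nu(\Delta(f))\le\ell/(\kappa m)$.
2. *Fewer than $\kappa$ clients have a correct model, and $x\in W$.* Then $\varphi(x)\ge1/2$. By (6), the expected $\lambda$-mass is at most $2\epsilon+4/N$.
3. *Fewer than $\kappa$ clients have a correct model, and $x\notin W$.* This count is a sum of independent indicators with mean at least $2\kappa$. For each $x$, the event has probability at most $e^{-\kappa/4}\le1/N$.

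The total is at most $\ell/(\kappa m)+8y\ell/m+O(1/N)$, as required. ∎

## Appendix C. A hiding lemma

The squared Hellinger distance is $\mathsf H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. It is at most $1$, at most the KL divergence, jointly convex, and subadditive over products. Moreover, $\mathrm{TV}\le\sqrt{2\mathsf H^2}$.

We also need the following fact. Let $Z_1,\dots,Z_L$ be independent, and let $T$ be a uniform subset of $[L]$ of fixed size, independent of $(M,Z)$. Then
$$I(M;Z_T\mid T)\le\frac{|T|}L\,H(M).\tag{7}$$
Indeed, independence and the chain rule give $I(M;Z_T)\le\sum_{i\in T}I(M;Z_i\mid Z_{<i})$ for each fixed $T$. Averaging over $T$ proves (7).

Let $u$ be a random seed and $D_u$ a distribution on a finite set $\Omega$. Put $P_0=\mathbb ED_u$. The family is *$(t,\Lambda,\zeta)$-hiding* if, for each $j\le\min\{t,n\}$, the mixture $\mathbb ED_u^{\otimes j}$ is pointwise at most $\Lambda P_0^{\otimes j}$, outside a set of mixture probability at most $\zeta$.

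**The experiment.** Given integers $G,L,J$, draw independently:

- tags $v_1,\dots,v_L$, each uniform in $[G]$;
- distinct uniform positions $i_1,\dots,i_J\in[L]$;
- seeds $u_1,\dots,u_J$;
- a uniform index $j^*\in[J]$.

Put $u=u_{j^*}$ and $v=v_{i_{j^*}}$. Points lie in $\Omega\times[G]$. The *positive source* is $P^+=D_u\otimes\mathrm{Unif}[G]$, with label $1$. The *negative sources*, with label $0$, are
$$P_i^-=\begin{cases}D_{u_j}\otimes\boldsymbol\delta_{v_i},&i=i_j,\\P_0\otimes\boldsymbol\delta_{v_i},&i\notin\{i_1,\dots,i_J\}.\end{cases}$$
We call $P^-_{i_{j^*}}$ the *special source*.

Each client's distribution gives weight $\gamma$ to each of these $L+1$ sources. The remaining weight goes to a fixed background distribution. There are two designs.

- In the *homogeneous design*, $J=1$ and every client is called ordinary. We put $\delta=0$.
- In the *heterogeneous design*, client 1 has extra weight $K\delta$ on $P^+$. Client 2 has extra weight $K\delta$ on each $P^-_{i_j}$, $j\in[J]$. The extra weight is taken from the background. Only clients $3,\dots,K$ are called ordinary.

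For a classifier $f$, define
$$\Xi(f)=P^+(f=0)+P^-_{i_{j^*}}(f=1).$$

**Lemma 3.** *Let $c_0=10^{-4}$. Suppose the family is $(t,\Lambda,\zeta)$-hiding and*
$$\Lambda^J\le e,\qquad N\zeta\le c_0,\qquad\frac{KJb}L\le c_0,\qquad K\binom n{t+1}(2\gamma)^{t+1}\le c_0.$$
*In the heterogeneous design, suppose also that $n\gamma\le c_0$ and $b/J\le c_0$. Then every one-round protocol with $b$ bits per client has $\mathbb E\,\Xi(\hat f)\ge3/4$.*

*Proof.* The *type* of an example is the mixture component that produced it: $+$, a position $i\in[L]$, the background, or an extra component. Client 2's extra components are indexed by $j\in[J]$. The types are independent of all the random parameters.

Call a position $i$ *exposed* if some client has more than $t$ examples of types $+$ and $i$ together. In the heterogeneous design, also call $i$ exposed if client 1 or 2 has an example of type $i$, or if client 2 has an example of type $+$. Each position is exposed with probability at most $4c_0$.

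Let $\mathcal J=\{j:i_j\text{ is unexposed}\}$. By Markov's inequality, with probability at least $1-20c_0$,
$$\text{at least }L/2\text{ positions are unexposed},\qquad|\mathcal J|\ge J/2,\qquad j^*\in\mathcal J.\tag{8}$$

Condition on (8) and on the following:

- all types, and the set $\mathcal J$;
- the pairs $(i_j,u_j)$ for $j\notin\mathcal J$, and the tags of exposed positions;
- all background examples, and all examples whose type is an exposed position.

The remaining seeds and tags are still independent with their original laws. The positions $(i_j)_{j\in\mathcal J}$ are uniform distinct unexposed positions, and $j^*$ is uniform in $\mathcal J$. Let $\Theta$ denote all these remaining parameters. Put
$$T=\{i_j:j\in\mathcal J\},\qquad Y=(u_j,v_{i_j})_{j\in\mathcal J}.$$

Given $\Theta$, the messages $M_k$ are independent. In the heterogeneous design, $M_1$ is a randomized function of $u$ and $M_2$ is a randomized function of $Y$. Let $\Pi$ consist of the ordinary clients' messages. We modify the joint law in three steps.

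*Step 1: remove the seeds from the ordinary clients' negative examples.* Let $\Pi^\circ$ be the ordinary clients' messages when the $\Omega$-coordinates of all their examples at unexposed positions are drawn from $P_0$.

For an ordinary client $k$, fix the tags, the set $T$, its positive examples, and the $\Omega$-coordinates $\omega_T$ of its examples with types in $T$. Consider two laws of its message. In the first, only the coordinates at unexposed positions outside $T$ are drawn from $P_0$. In the second, $\omega_T$ is redrawn from $P_0$ as well. Let $\psi_k$ be the squared Hellinger distance between these laws. Convexity and subadditivity give
$$\mathbb E\,\mathsf H^2(P_{\Pi\mid\Theta},P_{\Pi^\circ\mid\Theta})\le\sum_k\mathbb E\psi_k.$$

The quantity $\psi_k$ depends on the seeds only through the examples just fixed. Their $\Omega$-coordinates form independent groups, one for each seed. Each group has size at most $t$, and at most $n$ groups are nonempty. The hiding property therefore gives
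$$\mathbb E\psi_k\le e\,\mathbb E_0\psi_k+n\zeta.$$
Here $\mathbb E_0$ draws all these coordinates independently from $P_0$, including those of the positive examples.

Under $\mathbb E_0$, the set $T$ is independent of the tags and the client's data. Bounding $\mathsf H^2$ by KL divergence and applying (7),
$$\mathbb E_0\psi_k\le I(M_k;\omega_T\mid T,\text{tags},\text{positive examples})\le2Jb/L.$$
Replacing $\Pi$ by $\Pi^\circ$ thus changes the joint law of the parameters and messages by at most $\sqrt{2(2e+1)c_0}$ in total variation.

*Step 2: decouple the ordinary clients from the tags in $T$.* Given $u$, the messages $\Pi^\circ$ are generated from the tags without reference to the positions, the other seeds or $j^*$. By (7),
$$I(\Pi^\circ;v_T\mid\text{positions},\text{seeds},j^*)\le2JKb/L\le2c_0.$$
We may therefore draw $\Pi^\circ$ from its conditional law given $u$ alone. By Pinsker's inequality, this changes the joint law of $Y$, $j^*$ and the messages by at most $\sqrt{c_0}$.

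*Step 3: decouple client 2.* This step is needed only in the heterogeneous design. By (7), $I(M_2;Y_{j^*}\mid j^*)\le2b/J\le2c_0$. At a further cost $\sqrt{c_0}$, we may make $M_2$ independent of $Y_{j^*}=(u,v)$. All other messages are now generated from $u$ alone.

Under the final law, $v$ is uniform and independent of $u$ and the messages. Consequently $\mathbb EP^-_{i_{j^*}}(\hat f=1)=\mathbb EP^+(\hat f=1)$, so $\mathbb E\Xi=1$. The three changes total less than $0.06$, and $0\le\Xi\le2$. In the original experiment,
$$\mathbb E\Xi\ge(1-20c_0)(1-0.12)>3/4.\qquad∎$$

**From the experiment to a valid instance.** In the applications, some examples are *invalid*: they contradict the intended target or violate its margin. We replace each invalid example by a fixed point $\bot$ with label $0$. The same map is applied at every client, so it preserves overlap.

Suppose each source produces an invalid example with probability at most $2\zeta$, averaged over the parameters. The replacement changes the training data with probability at most $2N\zeta$. The average distribution has weight $\gamma+\delta$ on each of the two sources in $\Xi$. Their contribution to the expected risk is therefore at least
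$$(\gamma+\delta)(3/4-4N\zeta-4\zeta)\ge(\gamma+\delta)/2.\tag{9}$$

## Appendix D. Proof of Theorem 2

**The class.** Choose a prime $p\in[N^3/c_0,2N^3/c_0]$. Set $\Omega=\mathbb F_p^2$, $G=p$ and $t=d-1$. For a polynomial $u$ over $\mathbb F_p$ of degree less than $t$, and for $v\in[G]$, define
$$h_{u,v}(a,z,w)=\mathbf 1\{z=u(a),\ w\ne v\},\qquad h_{u,v}(\bot)=0.$$
Words have $O(d\log N)$ bits.

Suppose a set $Z$ of $t+2$ points were shattered. All its points lie on the graph of one polynomial $u$. Let $r$ be the number of distinct abscissas in $Z$. Choose $Z_0\subseteq Z$ consisting of $\min\{r,t\}$ points with distinct abscissas.

If $h_{u',v'}$ is positive on $Z_0$, then $u'$ agrees with $u$ at every abscissa of $Z$. On $Z\setminus Z_0$, this hypothesis therefore equals $\mathbf 1\{w\ne v'\}$. Such functions cannot shatter two points, but $|Z\setminus Z_0|\ge2$. This contradiction shows that the VC dimension is at most $t+1=d$.

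**Hiding.** Let $u$ be a uniform polynomial of degree less than $t$, and let $D_u$ be uniform on its graph. Then $P_0$ is uniform on $\Omega$. The values of $u$ at up to $t$ distinct abscissas are independent and uniform. The family is therefore $(t,1,\zeta)$-hiding with $\zeta=n^2/p\le c_0/N$.

Take $h_{u,v}$ as the target and $\boldsymbol\delta_\bot$ as the background. Each source contradicts the target with average probability at most $1/p$, so (9) applies.

**Proof of (2).** Use the homogeneous design with
$$L=\lceil Kb/c_0\rceil,\qquad\gamma=c\min\Big\{\frac d{nK^{1/d}},\frac1{Kb}\Big\}.$$
For small $c$, we have $(L+1)\gamma\le1/2$ and
$$K\binom nd(2\gamma)^d\le K(2en\gamma/d)^d\le c_0.$$
Now (9) gives (2).

**Proof of (3).** For $\alpha>1/2$, this follows from (2). Otherwise use the heterogeneous design with
$$J=\lceil b/c_0\rceil,\qquad L=\lceil KJb/c_0\rceil,$$
$$\delta=c\min\Big\{\frac1{\alpha nK^{1/d}},\frac1{Kb(1+\alpha b)}\Big\},\qquad\gamma=2\alpha\delta.$$
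For small $c$, we have $n\gamma\le c_0$, $K(2n\gamma)^d\le c_0$ and $(L+1)\gamma+JK\delta\le1/2$.

Every client gives each source weight at least $\gamma\ge\alpha(\gamma+\delta)$. It gives the background weight at least $1/2\ge\alpha$. The instance therefore has overlap $\alpha$, and (9) gives risk at least $\delta/2$. ∎

## Appendix E. Proof of Theorem 3

If $n<2R$, upload all the data. Otherwise, split each client's data into batches of size $m=\lfloor n/(2R)\rfloor$. We apply Lemma 1 at most $5R^2$ times, each time to sets determined independently of the batch in question. All applications succeed except with probability $O(N^{-2})$, and we work on this event.

**A two-round subroutine.** Each client uses three fresh batches.

1. Client $k$ fits a consistent model $g_k$ to its first batch. It uploads $g_k$ and the examples of its second batch that $g_k$ misclassifies.
2. It fits a model $g'_k$ consistent with its first batch and all examples uploaded so far. It uploads $g'_k$ and the examples of its third batch that $g'_k$ misclassifies.

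By Lemma 1(a) and (c), each message has at most $3\ell+1$ words. Let $g$ and $g'$ be the majority votes of the $g_k$ and of the $g'_k$. Let $f$ be the ERM of all uploaded examples. The subroutine outputs $F=\mathrm{maj}(g,g',f)$.

Put $\beta=\ell/(\alpha Km)$. At every point of $\Delta(g)$, at least half of the $g_k$ are wrong. For every $h$ consistent with the first-round uploads, Lemma 1(b) gives
$$\frac\alpha2\,\bar\mu(\Delta(g)\cap\Delta(h))\le\frac1K\sum_k\mu_k(\Delta(g_k)\cap\Delta(h))\le\alpha\beta.$$
Taking $h=f$ bounds $\bar\mu(\Delta(g)\cap\Delta(f))$ by $2\beta$. Taking $h=g'_k$ and using
$$\mathbf 1_{\Delta(g')}\le\frac2K\sum_k\mathbf 1_{\Delta(g'_k)}\tag{10}$$
bounds $\bar\mu(\Delta(g)\cap\Delta(g'))$ by $4\beta$. The second-round uploads similarly give $\bar\mu(\Delta(g')\cap\Delta(f))\le2\beta$. Hence
$$\bar\mu(\Delta(F))\le\frac{8\ell}{\alpha Km}.\tag{11}$$

**Boosting.** We construct classifiers $F_1,\dots,F_{2j+1}$ in successive stages and output their majority. Let $e_s(x)$ count the classifiers among $F_1,\dots,F_s$ that are wrong at $x$. Given an integer $m_0\ge1$, put $m_i=\min\{m,m_0q^i\}$.

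In the first round of stage $s$, each client opens a fresh batch. For each $i=1,\dots,j$, it uploads those of the first $m_i$ examples that have $e_{s-1}(x)\ge i$. We will arrange that
$$\bar\mu\big(\{e_{s-1}\ge i\}\cap\Delta(F_s)\big)\le\frac{3\ell}{Km_i}\qquad(0\le i\le j).\tag{12}$$

For (4), take $j=\lceil R/2\rceil-1$ and $m_0=\min\{m,\ell q\}$. Each stage has one round, in which the clients also upload the first $m_0$ examples of the batch. Let $F_s$ be the ERM of all uploads. Then (12) follows from Lemma 1(b).

For (5), take $m_0=\lfloor\alpha m/8\rfloor$. If this is zero, then $\alpha n\le32R$ and (4) already implies (5). Otherwise each stage has two rounds. It runs the subroutine on three further batches and calls the output $F_s$.

For $i=0$, inequality (12) follows from (11). For $i\ge1$, the hypotheses $f$ and $g'_k$ are all consistent with the stage's boosting uploads. Since $\Delta(F_s)\subseteq\Delta(f)\cup\Delta(g')$, Lemma 1(b) and (10) give (12).

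Summing (12) over the stages completed so far gives
$$\bar\mu(e_s\ge i+1)\le\frac{3R\ell}{Km_i}.\tag{13}$$
Since $\mu_k\le K\bar\mu$, Lemma 1(c) bounds a client's upload at level $i\ge1$ by
$$6R\ell\,m_i/m_{i-1}+\ell\le7R\ell q.$$
Each message therefore has at most $11R^2\ell q\le B$ words.

The final majority errs only where $e_{2j+1}\ge j+1$. Substituting the two choices of $m_0$ into (13), with $i=j$, proves (4) and (5). ∎

## Appendix F. Proof of Theorem 4

If $B\ge n$ or $R\ge2\log_2n$, the claim follows from (1). Otherwise put $L=\lceil CR^4B\log N\rceil$ and $G=32N$.

**The class.** The domain consists of $\bot$ and the sequences in $[L]^R\times[G]$, viewed as leaves of a tree. Let $\iota(x,x')$ be the first index at which two leaves differ, with $\iota(x,x)=R+2$. For each leaf $\pi$, define
$$h_\pi(x)=\iota(x,\pi)\bmod2,\qquad h_\pi(\bot)=0.$$

Any three distinct leaves can be named $x,x',x''$ so that $\iota(x,x')\ge\iota(x,x'')=\iota(x',x'')$. If $h_\pi(x)\ne h_\pi(x')$, then one of $\iota(x,\pi)$ and $\iota(x',\pi)$ exceeds $\iota(x,x')$. This forces $\iota(x'',\pi)=\iota(x,x'')$, and so fixes the label of $x''$. The VC dimension is therefore at most two.

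A message has $b=O(BR\log(LN))$ bits. For a large enough constant in the definition of $L$, we have $L\ge64R^3b$.

**The instance.** Give every internal node an independent uniform pointer to one of its children. Let $\pi$ be the leaf reached by following the pointers, and take $h_\pi$ as the target. Client 1 owns the pointers that choose odd coordinates. Client 2 owns those that choose even coordinates.

For $k=1,2$, let $P_k$ be the law of a path that follows client $k$'s pointers and chooses its other coordinates uniformly. Set $\rho=1/(32(1+\alpha n))$ and
$$\nu_k=\rho P_k+(1-\rho)\boldsymbol\delta_\bot\quad(k=1,2),\qquad\nu_k=\boldsymbol\delta_\bot\quad(k>2).$$
Let $\bar\nu$ be their average, and define $\mu_k=(1-\alpha)\nu_k+\alpha\bar\nu$. This instance has overlap $\alpha$, and $\bar\mu=\bar\nu$.

Consider an idealized experiment with two changes. Every draw from the component $\alpha\bar\nu$ becomes $\bot$. Every leaf drawn by client 1 has label $0$, and every leaf drawn by client 2 has label $1$.

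These labels are correct unless the client that does not own the last pointer draws $\pi$ itself. The real and idealized data thus differ with probability at most $2\alpha n\rho+n/G\le1/8$.

**The last pointer stays hidden.** Work in the idealized experiment. Let $Z_r$ consist of $\pi_1,\dots,\pi_r$ and the messages of clients 1 and 2 in the first $r$ rounds. These determine the other clients' messages. Each event $\{Z_r=z\}$ is a product set in the two clients' inputs, namely their pointers and data. Those inputs therefore remain independent given $Z_r$.

Let $\eta_r$ be the expected total variation distance between the law of $\pi_{r+1}$ given $Z_r$ and the uniform law. Then $\eta_0=0$.

Fix $r\in[R]$. Let $Y_i$ be the pointer at the node $(\pi_1,\dots,\pi_{r-1},i)$, and let $M$ be the round-$r$ message of the client owning these pointers. Given $Z_{r-1}$, the pair $(Y,M)$ is independent of the pair formed by $\pi_r$ and the other client's message. Replacing $\pi_r$ by a uniform index gives
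$$\eta_r\le\eta_{r-1}+\frac1L\sum_{i=1}^L\mathbb E\,\mathrm{TV}(P_{Y_i\mid Z_{r-1},M},\mathrm{Unif}).$$

The $Y_i$ are independent, uniform, and independent of $\pi_1,\dots,\pi_{r-1}$. Hence
$$\sum_iI(Y_i;Z_{r-1},M)\le I(Y;Z_{r-1},M)\le2Rb.$$
Pinsker's and Jensen's inequalities give $\eta_r\le\eta_{r-1}+\sqrt{Rb/L}$. Thus $\eta_R\le1/8$.

**The risk.** Let $\Xi$ be the indicator that $\hat f$ errs at $\pi$, plus the fraction of children of $(\pi_1,\dots,\pi_R)$ to which $\hat f$ assigns the label $R\bmod2$. If $\pi_{R+1}$ were uniform given $Z_R$, then $\mathbb E\Xi$ would equal $1$. So $\mathbb E\Xi\ge7/8$ in the idealized experiment, and $\mathbb E\Xi\ge5/8$ in the real one.

The path law of the last pointer's owner gives $\pi$ mass $L^{-\lceil R/2\rceil}$. The other path law spreads mass $L^{-\lfloor R/2\rfloor}$ uniformly over those children. Every child except $\pi$ has label $(R+1)\bmod2$. The expected risk is therefore at least
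$$\frac\rho K\,L^{-\lceil R/2\rceil}\Big(\frac58-\frac1G\Big).\qquad∎$$

## Appendix G. Proofs of Corollary 2 and Proposition 1

**Corollary 2.** Take $j=\lceil2\log n_*/\log B\rceil$ and $R=4j+2=O(\log N)$. The assumption on $B$ gives $q\ge\sqrt B$, so $q^j\ge n_*$. Apply (5) if $1/\alpha\le n$, and (4) otherwise.

For the converse, the case $R>\log N$ is immediate. If $R\le\log N$, then $CR^4B\log N\le B^2$. Theorem 4 gives $MB^{R+1}\ge cn/(1+\alpha n)\ge cn_*/2$. ∎

**Proposition 1.** Start from the homogeneous instances used for (2). Since $dKb\le n$, they have $\gamma=cd/(nK^{1/d})$, and (2) gives the second assertion.

Now give client 1 weight $K\gamma$ on the positive source and weight $K\gamma$ on the special source. This is possible because $2K\gamma\le1$. Fill the rest of every client's distribution with the normalized remainder of $\bar\mu$. The average distribution is unchanged.

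Split client 1's sample into $d$ blocks. Except with probability
$$d\exp(-nK\gamma/(4d))\le d\exp(-c\sqrt K)\le N^{-2},$$
each of the first $d-1$ blocks supplies a positive example with a new abscissa, and the last supplies an example from the special source. The positive examples determine $u$, and the negative example then determines $v$. The target is thus the only consistent hypothesis. ∎

## Appendix H. Proof of Theorem 5

Set
$$\zeta=\frac{c_0}N,\quad t=\lceil\log_2K\rceil,\quad\chi=\log\frac2\zeta,\quad\rho=\frac1{50t^2\chi},\quad s=\Big\lceil\frac{128\chi}{\rho^2}\Big\rceil.$$

**A hiding family.** Let $\Omega=\{-1,1\}^s$ and let $u$ be uniform on $\Omega$. Under $D_u$, the coordinates are independent with means $\rho u_1,\dots,\rho u_s$. Then $P_0$ is uniform.

For $j\le t$ examples $\omega^1,\dots,\omega^j$, the likelihood ratio of $\mathbb ED_u^{\otimes j}$ to $P_0^{\otimes j}$ is $\prod_{r=1}^s(1+\xi_r)$, where
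$$1+\xi_r=\frac12\prod_{i\le j}(1+\rho\omega^i_r)+\frac12\prod_{i\le j}(1-\rho\omega^i_r).$$
Odd powers of $\rho$ cancel, so $|\xi_r|\le\cosh(t\rho)-1\le t^2\rho^2$. Under the mixture, the $\xi_r$ are independent and
$$\mathbb E\xi_r=\mathbb E_{P_0^{\otimes j}}[\xi_r(1+\xi_r)]\le t^4\rho^4.$$
By Hoeffding's inequality, with probability at least $1-\zeta$,
$$\sum_r\xi_r\le st^4\rho^4+t^2\rho^2\sqrt{2s\chi}\le1.$$
The family is therefore $(t,e,\zeta)$-hiding.

**Embedding one copy.** Let $G=\lceil1/\zeta\rceil$. Normalized random sign vectors supply unit vectors $z_1,\dots,z_G$ in dimension $O(\log N)$ with $|\langle z_w,z_{w'}\rangle|\le1/4$ for $w\ne w'$. Map $(\omega,w)$ to the unit vector $(\omega/\sqrt s,z_w,1)/\sqrt3$. The score
$$\frac{\langle u,\omega\rangle}{s\rho}-\langle z_v,z_w\rangle-\frac12$$
is a linear functional of this vector, of norm at most $3/\rho$.

By Hoeffding's inequality, except with probability $\zeta$, the first term is within $1/8$ of $1$ under $D_u$, and within $1/8$ of $0$ under $P_0$. In the homogeneous design, the score is then

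- at least $1/8$ for positive examples with $w\ne v$;
- at most $-3/8$ for examples from the special source;
- at most $-1/8$ for all other negative examples.

Call an example invalid if its score does not have the correct sign and absolute value at least $1/8$. Each source produces an invalid example with probability at most $2\zeta$.

**Combining copies.** Place
$$m=\lfloor(\rho/(24\theta))^2\rfloor-1\ge\frac c{\theta^2\log^6N}$$
independent copies in orthogonal subspaces. Represent $\bot$ by one further unit coordinate vector, with score $-1$. The combined functional has norm at most $3\sqrt{m+1}/\rho$. All valid examples therefore have margin at least $\theta$. The dimension is $O(ms)=O(\theta^{-2}\log N)$.

In every copy, take $L=\lceil Kb/c_0\rceil$ and give each source weight
$$\gamma=\min\Big\{\frac{c_0}{2n},\frac1{2m(L+1)}\Big\}.$$
Put the remaining mass on $\bot$. Then $K(2n\gamma)^{t+1}\le c_0$.

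Lemma 3 applies to each copy after we fix the parameters of the other copies and regard them as background. Summing (9) over the copies gives expected risk at least $m\gamma/2$, which is the stated bound. ∎
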